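# The Largest Speed-up of Weighted-Tempered Gibbs Samplers over Uninformed Samplers for Bayesian Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truong's variable-complexity weighted-Tempered Gibbs Sampler (VC-wTGS) and Jankowiak's subset wTGS trade variance against the number $S$ of conditional posterior inclusion probabilities (PIPs) computed per iteration. Both are built from a weighting function $\eta$ of the conditional PIP. We determine how much such a sampler can gain, per likelihood evaluation, over Metropolis–Hastings samplers with uninformed proposals. For concave $\eta$, $P$ covariates and posterior mean model size $k$, the gain is at most a constant times
$$J=\frac{P\,\eta(k/P)}{k\,\eta(1)+(P-k)\,\eta(0)},$$
on every dataset and for every $S$. For $8\le k\le P/2$, linear regression datasets attain this order against local proposals, except possibly when $\eta(1)=0<\eta(0)$. The largest gain is therefore constant for the usual choice $\eta(p)=p$, of order $(P/k)^{1-a}$ for $\eta(p)=p^a$ with $0<a<1$, and unbounded when $\eta$ vanishes at both ends. In the last case we construct datasets on which $T$ iterations of VC-wTGS give asymptotic variance $O(P^3/(ST))$. On the same datasets and at the same cost, the usual choice and uninformed samplers of any range have variance $\Omega(2^P/(PST))$.

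## 1 Introduction

Markov chain Monte Carlo (MCMC) is the standard way to compute PIPs in Bayesian variable selection. The classical samplers are uninformed. They propose to add, delete or swap covariates chosen at random, and they evaluate one model per step; see, for example, [11]. Informed samplers evaluate many neighbouring models before each move. Their moves are better but more expensive, so the two kinds should be compared at equal numbers of evaluations.

The Tempered Gibbs Sampler (TGS) and its weighted version (wTGS) of Zanella and Roberts [12] compute all $P$ conditional PIPs, flip one coordinate, and correct by importance weights. Jankowiak [3] reduced the cost by looking at a random subset of $S$ coordinates. Truong [10] instead performs a full update with probability $S/P$, and states the variance bound $O((P/S)^2\log T/T)$ for a fixed dataset. These constructions are valid for any positive weighting function $\eta$. Other choices of $\eta$ give informed importance tempering [13], its random-neighbourhood version [6], and rejection-free Metropolis [1, 9]. We ask how far the cost–variance trade-off can be improved within this family.

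Several comparisons with uninformed samplers are known. TGS is never much worse than the Gibbs sampler and can be far better [12]. Zhou and Smith [13] bound the spectral gaps of several weightings on concentrated targets and recommend the square-root weighting. Chang and Zhou [2] compare informed and uninformed Metropolis samplers under conditions on the shape of the target. Rejection-free methods have long been used to escape sharp modes that trap single-flip Metropolis [1, 9]. The closest general result is due to Pozza and Zanella [8]: a multiproposal kernel that is reversible for the posterior gains at most its number of proposals over the corresponding single-proposal kernel. That theorem does not cover importance-weighted chains, and our examples show that its analogue for them fails by an exponential factor.

We show that the largest possible gain is the ratio of $\eta$ to its chord. Our contributions are as follows.

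- We prove a lower bound on the variance of the samplers in this family. It holds for each dataset, test function and concave $\eta$, and covers fixed, random and anchored subsets (Theorem 1).
- We construct regression datasets on which this bound is attained up to an absolute constant (Theorem 2).
- For every concave $\eta$ that vanishes at $0$ and $1$, including the square-root weighting, we give an exponential separation. It makes every uninformed sampler slow to within a factor $O(P)$ of the worst possible (Theorem 3).

## 2 Preliminaries

### 2.1 Mathematical Background

Symmetric conductances $c(x,y)\ge0$ on a finite set define a Dirichlet form and an effective resistance,
$$\mathcal E(f)=\sum_{\{x,y\}}c(x,y)\,(f(x)-f(y))^2,\qquad \mathcal R(x,y)=\sup_f\frac{(f(x)-f(y))^2}{\mathcal E(f)}.$$
Resistances obey the series and parallel laws, and do not decrease when edges are removed [5, Ch. 9].

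An irreducible jump process with rates $c(x,y)/\pi(x)$ is $\pi$-reversible. The time average of a function $g$ has asymptotic variance $2\|g\|_{-1}^2$ [4], where
$$\|g\|_{-1}^2=\sup_f\{2\,\mathrm{Cov}_\pi(g,f)-\mathcal E(f)\}=\sup_f\frac{\mathrm{Cov}_\pi(g,f)^2}{\mathcal E(f)}.\tag{1}$$

Let $(X_t)$ be a stationary irreducible finite chain with kernel $K$, possibly periodic. Let $\varphi$ have mean zero and let $\chi$ solve $(I-K)\chi=\varphi$. The variance in the central limit theorem for averages of $\varphi$ is [7, Ch. 17]
$$\mathbb E\big(\chi(X_1)-K\chi(X_0)\big)^2=2\,\mathbb E[\varphi\chi]-\mathbb E[\varphi^2].\tag{2}$$

### 2.2 Problem Set-up

We use the model of [3, 10]. The data are $X\in\mathbb R^{N\times P}$ and $Y\in\mathbb R^N$, and
$$\gamma_j\sim\mathrm{Bern}(h),\quad \varsigma^2\sim\mathrm{InvGamma}(\tfrac{\nu_0}2,\tfrac{\nu_0\lambda_0}2),\quad \beta_\gamma\sim\mathcal N(0,\varsigma^2\tau^{-1}I),\quad Y\sim\mathcal N(X_\gamma\beta_\gamma,\varsigma^2I).$$
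With $A_\gamma=X_\gamma^TX_\gamma+\tau I$, the posterior of $\gamma\in\{0,1\}^P$ is [10, App. D]
$$\pi(\gamma)\propto\Big(\frac{h\sqrt\tau}{1-h}\Big)^{|\gamma|}(\det A_\gamma)^{-1/2}\big(\|Y\|^2+\nu_0\lambda_0-Y^TX_\gamma A_\gamma^{-1}X_\gamma^TY\big)^{-(N+\nu_0)/2}.\tag{3}$$
We identify $\gamma$ with a subset of $[P]$, and write $\gamma^j$ for $\gamma$ with coordinate $j$ flipped. The conditional PIP is $p_j(\gamma)=\pi(\gamma_j=1\mid\gamma_{-j})$, so that $\mathbb E_\pi p_j=\mathrm{PIP}(j)$. The mean model size is $\bar k=\mathbb E_\pi|\gamma|$. The unit of cost is the evaluation of (3) at one new model. A conditional PIP at the current model costs one unit, and so does a Metropolis proposal.

A *Metropolis sampler* proposes $\gamma\to\gamma'$ at rate $q(\gamma,\gamma')$ and applies the Metropolis–Hastings rule. Its conductances are $\min\{\pi(\gamma)q(\gamma,\gamma'),\pi(\gamma')q(\gamma',\gamma)\}$. Put $\lambda(\gamma)=\sum_{\gamma'}q(\gamma,\gamma')$. Cost per unit time multiplied by asymptotic variance is
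$$W_q(g)=2\,\mathbb E_\pi[\lambda]\;\|g\|_{-1}^2 .$$
Thus $n$ evaluations give variance about $W_q(g)/n$.

**Definition 1.** A Metropolis sampler is *uninformed* if $q$ is invariant under permutations of the covariates and $0<\lambda(\gamma^j)\le4\lambda(\gamma)$ for all $\gamma,j$. It has *radius* $R$ if each proposal changes at most $R$ coordinates. Subject to these conditions, $q$ may be tuned to the dataset.

The usual samplers have constant $\lambda$.

## 3 Main Results

### 3.1 Introduction to wTGS with General Weights and Subsets

Throughout, $\eta:[0,1]\to[0,\infty)$ is continuous, concave, and positive on $(0,1)$. Put
$$C(x,y)=(x+y)\,\eta\Big(\frac x{x+y}\Big),\qquad c_j(\gamma)=C\big(\pi(\gamma\cup\{j\}),\,\pi(\gamma\setminus\{j\})\big),$$
with $C(0,0)=0$. The function $C$ is continuous, concave, nonnegative and homogeneous of degree one. It is therefore nondecreasing in each argument. In particular,
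$$C(x,y)\ge2\eta(\tfrac12)\min(x,y).\tag{4}$$

Let $u$ be a distribution on nonempty sets $\mathcal S\subseteq[P]$ with $s_j=u(j\in\mathcal S)>0$ for all $j$. Let $u_j$ be $u$ conditioned on $j\in\mathcal S$. From the state $(\gamma,\mathcal S)$, the *$(\eta,u)$-sampler* chooses $j$ with probability proportional to $c_j(\gamma)u_j(\mathcal S)$. It then moves to $(\gamma^j,\mathcal S')$, where $\mathcal S'\sim u_j$. We assume that this chain is irreducible.

The chain is reversible, with conductances $c_j(\gamma)u_j(\mathcal S)u_j(\mathcal S')$; compare [6, Lemma 1]. Its stationary law is $\pi(\gamma)u(\mathcal S)\Phi(\gamma,\mathcal S)/Z$, where
$$\Phi(\gamma,\mathcal S)=\sum_{j\in\mathcal S}\frac{c_j(\gamma)}{s_j\pi(\gamma)},\qquad Z=\sum_{\gamma,j}c_j(\gamma)=2\sum_j\mathbb E_\pi\,\eta(p_j).\tag{5}$$
For a function $G(\gamma,\mathcal S)$, the estimator is the average of $G$ along the chain with weights proportional to $1/\Phi$. Let $v$ be its asymptotic variance, and put
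$$g(\gamma)=\mathbb E_uG(\gamma,\mathcal S),\qquad \sigma^2=\mathrm{Var}_{\pi\otimes u}(G).$$
The choice $G=p_i$ gives the Rao-Blackwellized estimator of [10]. The partially Rao-Blackwellized estimator of [3] also has this form.

We say that $u$ has *budget* $S\ge2$ if some probability vector $\mu$ satisfies
$$s_j\le S\mu_j\quad\text{for all }j,\qquad u_i(j\in\mathcal S)\le S\mu_j\quad\text{for all }i\ne j.\tag{6}$$
In each of the following cases, the budget is the expected number of conditional PIPs per iteration.

- **Full sampler.** Here $\mathcal S=[P]$, $S=P$, and $\mu$ is uniform.
- **Subset wTGS.** Here $u$ is uniform on the sets of size $S$ that contain an anchor set. Take $\mu_j=s_j/S$. Condition (6) holds because inclusions are nonpositively correlated.
- **Random subset sizes.** Here $u$ is permutation invariant, $S=\mathbb E_u|\mathcal S|^2/\mathbb E_u|\mathcal S|$, and $\mu$ is uniform. Then $u_i(j\in\mathcal S)=(S-1)/(P-1)$.

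**Remark 1.** VC-wTGS gives zero weight to its idle iterations. Its estimator is thus that of the full sampler after an independent number $1+\mathrm{Bin}(T-1,S/P)$ of steps. Its asymptotic variance is $(P/S)v$, so its cost–variance product is $Pv$ for every $S$. Our results for the full sampler therefore apply to VC-wTGS. We do not use the spectral gap bound $1-S/P$ of [10, Lemma 7]. That bound fails for $S<P/3$, because a chain with holding probability $1-S/P$ has gap at most $2S/P$.

### 3.2 A Variable-Complexity Metropolis Scheme

Let $\ell\ge\eta$ be an affine function on $[0,1]$, and put $L(\gamma)=\sum_j\ell(\gamma_j)$.

> **Algorithm 1.** *Input:* $\ell$, a probability vector $\mu$, and $\alpha>0$. In state $\gamma$:
>
> 1. Wait for an exponential time of rate $3L(\gamma)+\alpha$, and draw $j\sim\mu$.
> 2. With probability $\alpha/(3L(\gamma)+\alpha)$, propose $\gamma^j$. Otherwise draw $i$ with probability $\ell(\gamma_i)/L(\gamma)$, and propose one of $\gamma^i,\gamma^j,(\gamma^i)^j$ uniformly at random.
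> 3. Accept or reject by the Metropolis–Hastings rule for the rates (7).

The proposal rates are
$$q_*(\gamma,\gamma^j)=\ell(\gamma_j)+(L(\gamma)+\alpha)\mu_j,\qquad q_*(\gamma,(\gamma^i)^j)=\ell(\gamma_i)\mu_j+\ell(\gamma_j)\mu_i\quad(i\ne j).\tag{7}$$
Write $\mathcal E_*$ for the Dirichlet form of this sampler and $W_*$ for its cost–variance product. For $\ell(p)=p$ it is an add–delete–swap sampler.

The *standard tuning* takes $\ell$ to be a supporting line of $\eta$ at $\bar k/P$, and $\alpha=\mathbb E_\pi L=P\eta(\bar k/P)$. It uses the data only through $\bar k$.

If $\mu$ is uniform and $1\le\bar k\le P-1$, this tuning gives an uninformed sampler of radius 2. Indeed, $\lambda\ge\alpha$, and one flip changes $\lambda$ by $3|\ell(1)-\ell(0)|\le3\alpha$.

### 3.3 Theoretical Bounds

Let $\psi$ be a function on the edges of the hypercube, and write $\psi_j(\gamma)=\psi(\{\gamma,\gamma^j\})$. Let $\bar\psi(\gamma,\mathcal S)$ be the mean of $\psi_j(\gamma)$ over $j$, with weights $c_j(\gamma)u_j(\mathcal S)$. Define
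$$Q(\psi)=\sum_{\gamma,\mathcal S,j}c_j(\gamma)u_j(\mathcal S)\big(\psi_j(\gamma)-\bar\psi(\gamma,\mathcal S)\big)^2 .$$
Each edge function gives a lower bound on $v$. The proof is in Appendix A.

**Lemma 1.** *For every $\psi$, we have $\mathrm{Cov}_{\pi\otimes u}(G,\bar\psi)^2\le v\,Q(\psi)/Z$.*

The next lemma turns a test function for Algorithm 1 into an edge function. The proof is in Appendix B.

**Lemma 2.** *Let $u$ satisfy (6), let $\ell\ge\eta$ be affine, and let $\alpha>0$. For every $f:\{0,1\}^P\to\mathbb R$ there is an edge function $\psi$ such that*
$$Q(\psi)+\alpha\,\mathbb E_{\pi\otimes u}(\bar\psi-f)^2\le(S+6)\,\mathcal E_*(f).$$

Define the ratio of $\eta$ to its chord by
$$J_\eta(\xi)=\frac{\eta(\xi)}{\xi\,\eta(1)+(1-\xi)\,\eta(0)}\in[1,\infty],\qquad 0<\xi<1.$$
The two lemmas give our general bound.

**Theorem 1.** *Let $\pi$ be any positive distribution on $\{0,1\}^P$, and suppose that $J=J_\eta(\bar k/P)$ is finite. For every $u$ with budget $S$ and every $G$, Algorithm 1 with the standard tuning satisfies*
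$$W_*(g)\le4(S+6)\,\big(J\,v+2\sigma^2\big).\tag{8}$$
*In particular, for $\eta(p)=p$, the asymptotic variance of the VC-wTGS estimator of $\mathrm{PIP}(i)$ is at least*
$$\frac PS\Big(\frac{W_*(p_i)}{4(P+6)}-2\,\mathrm{Var}_\pi(p_i)\Big).\tag{9}$$

*Proof.* Given $f$, take $\psi$ from Lemma 2. By Lemma 1 and the inequality $2ab\le a^2+b^2$,
$$\begin{aligned}2\,\mathrm{Cov}_\pi(g,f)&=2\,\mathrm{Cov}(G,\bar\psi)+2\,\mathrm{Cov}(G,f-\bar\psi)\\&\le\frac vZ+Q(\psi)+\frac{\sigma^2}\alpha+\alpha\,\mathbb E(\bar\psi-f)^2\\&\le\frac vZ+\frac{\sigma^2}\alpha+(S+6)\mathcal E_*(f).\end{aligned}$$
Replace $f$ by $f/(S+6)$ and use (1). This gives
$$W_*(g)\le2\,(3\mathbb E_\pi L+\alpha)(S+6)\Big(\frac vZ+\frac{\sigma^2}\alpha\Big).$$
Under the standard tuning, $\mathbb E_\pi L=\alpha$. Since $\eta$ lies above its chord, (5) gives
$$Z\ge2[\bar k\,\eta(1)+(P-\bar k)\,\eta(0)]=2\alpha/J.$$
This proves (8). The bound (9) follows from Remark 1. ∎

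We call
$$\frac{W_q(g)}{S\,(v+\sigma^2)}$$
the *gain* of the $(\eta,u)$-sampler over the Metropolis sampler $q$. By (8), the gain over Algorithm 1 is at most $32J$. With $\xi=\bar k/P$, some values of $J$ are as follows.

| $\eta(p)$ | Sampler | $J$ |
|---|---|---|
| $p$, $\ p+\epsilon/P$, $\ 1$ | wTGS and TGS [3, 10, 12] | $1$ |
| $p^a$, $\ 0<a<1$ | power weighting | $(P/\bar k)^{1-a}$ |
| $\sqrt{p(1-p)}+\epsilon$ | square root with a floor | $1+\sqrt{\xi(1-\xi)}/\epsilon$ |
| $\sqrt{p(1-p)}$, $\ \min(p,1-p)$ | square root [13], rejection-free [9] | $\infty$ |

**Remark 2.** The term $\sigma^2$ is the variance obtained from one independent posterior draw per iteration. It cannot be dropped: if $\pi$ is uniform and $G$ is the parity of $|\gamma|$, the full sampler has $v=0$. The speed-ups of TGS in [13, Theorem 1] occur in the regime $v\ll\sigma^2$, so they are consistent with (8).

**Remark 3.** Algorithm 1 need not compute $g$ after every move. Start it from $\pi$, and record $g$ at $T$ times spaced $S/\mathbb E_\pi\lambda$ apart. Each record then costs $S$ proposals in expectation. The autocorrelations are nonnegative, and $(1+e^{-x})/(1-e^{-x})\le1+2/x$. By the spectral theorem, the mean squared error is at most $(W_*(g)/S+\mathrm{Var}_\pi g)/T$ for every $T$.

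## 4 Examples

We now show that $J$ is the correct order. In this section $v$ refers to the full sampler, and $G=g=p_1$.

### 4.1 Ladder Datasets

Regression posteriors can approximate any pairwise model. The proof is in Appendix C.

**Lemma 3.** *Let $\log\pi^*$ be a polynomial of degree at most two on $\{0,1\}^P$. Then $\pi^*$ is a limit of posteriors (3). One may either fix all hyperparameters and let $N\to\infty$, or fix $N=P+1$ and vary $\tau$ and $\nu_0$.*

The next bound holds for all uninformed samplers at once. Fix a model $z$ and put
$$\omega(y,y')=4^{\left||y|-|z|\right|}\;\frac{\pi(y)}{\pi(z)}\;\binom{|y|}{|y\setminus y'|}^{-1}\binom{P-|y|}{|y'\setminus y|}^{-1}.$$

**Lemma 4.** *For every set $A$ of models and every uninformed sampler of radius $R$,*
$$W_q(g)\ge\frac{2\,\mathrm{Cov}_\pi(g,\mathbf 1_A)^2}{\Xi(A)},\qquad \Xi(A)=\sum_{\substack{y\in A,\ y'\notin A\\|y\triangle y'|\le R}}\min\{\omega(y,y'),\omega(y',y)\}.$$

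*Proof.* The product of the two binomial coefficients is the size of the orbit of $y'$ under the permutations that fix $y$. The rate $q(y,\cdot)$ is constant on this orbit. Also $\lambda$ depends only on the model size, so $\lambda(y)\le4^{||y|-|z||}\lambda(z)$. Finally, $\lambda(z)\le\mathbb E_\pi\lambda/\pi(z)$. Hence $\pi(y)q(y,y')\le\omega(y,y')\,\mathbb E_\pi\lambda$. Now take $f=\mathbf 1_A$ in (1). ∎

We next describe the construction. Fix an even $r$ and a model $z$ with $z\cap[r]=\{1,3,\dots,r-1\}$. Fix a possibly empty set $I\subseteq z\setminus[r]$. Let $x_j=|\gamma_j-z_j|$ and
$$H(\gamma)=\sum_{1\le a<b\le r}(1-x_a)x_b+\sum_{\{i,i'\}\subseteq I}x_ix_{i'}+\sum_{j\notin[r]\cup I}x_j .$$
We call the zero set $\Omega$ of $H$ the *ladder*. It consists of the following models, for $0\le t\le r$ and $i\in I$:

- $(0,t)$ is $z$ with coordinates $1,\dots,t$ flipped;
- $(i,t)$ is $(0,t)$ with covariate $i$ deleted.

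The ladder is connected. Every model with $H>0$ has a neighbour with smaller $H$. If the first sum is positive, reset the last nonzero $x_b$ with $b\le r$. Otherwise reset any variable that appears in a nonzero term.

Choose positive masses $a_0(t)$ for $(0,t)$ and $a_1(t)$ for each $(i,t)$. With the conventions $x_0=1$ and $x_{r+1}=0$, put
$$\Theta(\gamma)=\sum_{t=0}^r(x_t-x_{t+1})\Big[\log a_0(t)+\log\frac{a_1(t)}{a_0(t)}\sum_{i\in I}x_i\Big],\qquad \pi_\beta\propto e^{\Theta-\beta H}.$$
The function $\log\pi_\beta$ is quadratic, so Lemma 3 applies. As $\beta\to\infty$, $\pi_\beta$ tends to the law $\pi_\infty$ on $\Omega$ that is proportional to the chosen masses. The proof of the following bound is in Appendix D.

**Lemma 5.** *Let $Z_\infty$ be the value of $\sum_{\gamma,j}c_j(\gamma)$ at $\pi_\infty$. Let $\mathcal R_\Omega$ be the effective resistance on the ladder for the conductances $c_j$ of $\pi_\infty$. Then*
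$$\limsup_{\beta\to\infty}v\le2Z_\infty\Big(\sum_{y\in\Omega}\pi_\infty(y)\sqrt{\mathcal R_\Omega(y,z)}\Big)^2 .$$

The quantities $v$, $\sigma^2$, $\bar k$, $\Xi(A)$ and $\mathrm{Cov}_\pi(p_1,\mathbf 1_A)$ are continuous functions of a positive $\pi$. Strict bounds on them that hold as $\beta\to\infty$ therefore hold for some regression dataset.

### 4.2 Datasets Attaining the Bound

**Theorem 2.** *Suppose that $\eta(1)>0$ or $\eta(0)=0$. Let $R\ge2$ and $k$ be integers with $4R\le k\le P/2$, and let $J'\le J_\eta(k/P)$ be finite. There is a regression dataset, with $\bar k$ arbitrarily close to $k$, on which every uninformed sampler of radius $R$ satisfies*
$$W_q(p_1)\ge c_0\,J'\,P\,(v+\sigma^2).$$
*Here $c_0>0$ is an absolute constant.*

The construction has two modes. They are joined through one light model, at which about $k$ conditional PIPs equal $k/P$. The modes make $Z$ as small as the chord allows, while the bottleneck has conductance proportional to $\eta(k/P)$.

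*Proof.* Put $\xi=k/P$ and $J=J_\eta(\xi)$. Take $r=2R$, $|I|=k-R$, and $z=I\cup\{1,3,\dots,r-1\}$. Choose the masses
$$a_0(0)=a_0(r)=1,\qquad a_0(t)=\varepsilon\xi\ \ (0<t<r),$$
$$a_1(0)=\varepsilon/P,\qquad a_1(t)=\varepsilon(1-\xi)t^2\ \ (t\ge1).$$
We let $\beta\to\infty$ first and then $\varepsilon\to0$. The notations $O(\cdot)$ and $o(\cdot)$ refer to the second limit, with everything else fixed.

The posterior tends to the uniform law on $z$ and $z'=(0,r)$. Both have size $k$, and they are not adjacent. Hence $\bar k\to k$ and
$$Z_\infty\to2[k\,\eta(1)+(P-k)\,\eta(0)]=2P\eta(\xi)/J.\tag{10}$$

*Upper bound on $v$.* By (4), every resistance on the ladder is $O(1/\varepsilon)$. Models other than $z'$ thus contribute $O(\sqrt\varepsilon)$ to the sum in Lemma 5. If $\eta(0)=\eta(1)=0$, then $Z_\infty\to0$, and so $\varepsilon v\to0$.

Suppose instead that $\eta(1)>0$. Use the edge from $z$ to $(0,1)$, followed by the $|I|$ parallel paths
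$$(0,1),\ (i,1),\ (i,2),\ \dots,\ (i,r),\ z'.$$
Before normalisation, the conductances are bounded as follows.

- The edges used at $z$ and $z'$ have their larger model at the mode. Their conductance is at least $C(1,0)=\eta(1)$.
- The edge from $(0,1)$ to $(i,1)$ has conductance $C(\varepsilon\xi,\varepsilon(1-\xi))=\varepsilon\eta(\xi)$.
- Both ends of the edge from $(i,t)$ to $(i,t+1)$ have mass at least $\varepsilon(1-\xi)t^2\ge\varepsilon\xi t^2$. By monotonicity, its conductance is at least $\varepsilon t^2\eta(\xi)$.

The total mass tends to $2$. Also $1+\sum_{t\ge1}t^{-2}<3$ and $|I|\ge3k/4$. Therefore
$$\mathcal R_\Omega(z,z')\le\frac{8+o(1)}{k\,\varepsilon\,\eta(\xi)}.$$
Since $\sigma^2\le1$, Lemma 5 and (10) give, in both cases,
$$\limsup\ \varepsilon\,P\,(v+\sigma^2)\le\frac{8P^2}{kJ}.\tag{11}$$

*Lower bound on $W_q$.* Apply Lemma 4 with $A=\{z\}$. We have
$$\mathrm{Cov}_\pi(p_1,\mathbf 1_A)=\pi(z)\big(p_1(z)-\mathrm{PIP}(1)\big)\to\tfrac14 .$$
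The mode $z'$ is at distance $2R$ from $z$, so it does not appear in $\Xi(A)$. The terms from models outside the ladder vanish as $\beta\to\infty$.

Ladder models have sizes between $k-2$ and $k$. The model $(0,t)$ lacks $\lceil t/2\rceil$ covariates of $z$, and $(i,t)$ lacks one more. Put $M=P-k$. Bounding each minimum in $\Xi(A)$ by $\omega(y',z)$ gives, at $\beta=\infty$,
$$\Xi(A)\le16\,\varepsilon\left[\frac{k}{PM}+\xi\sum_{t=1}^{r}\binom M{\lceil t/2\rceil}^{-1}+k\sum_{t=1}^rt^2\binom M{\lceil t/2\rceil+1}^{-1}\right].$$
Since $M\ge4R\ge3R+2$, we have $\binom M{d+1}\ge2\binom Md$ for $d\le R$. The two sums are therefore at most $4/M$ and $96/\binom M2$, respectively. As $M\ge P/2$, it follows that $\Xi(A)\le C_1\varepsilon k/P^2$ for an absolute constant $C_1$. Hence
$$\liminf\ \varepsilon\,\inf_qW_q(p_1)\ge\frac{P^2}{8C_1k}.$$
Comparing this with (11) proves the theorem with $c_0=1/(128C_1)$. ∎

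### 4.3 Datasets with an Exponential Gain

When $J=\infty$, we can remove the restriction on the radius and also make the weighted sampler fast in absolute terms.

**Theorem 3.** *Suppose that $\eta(0)=\eta(1)=0$ and that $4$ divides $P$. There is a regression dataset on which*
$$v\le2^{11}P^2,\qquad\text{whereas}\qquad W_q(p_1)\ge\frac{2^P}{40P}$$
*for every uninformed sampler of any radius. On the same dataset, VC-wTGS with the weighting function $p\mapsto p$ has asymptotic variance at least*
$$\frac PS\Big(\frac{2^P}{160P(P+6)}-\frac12\Big).$$

The construction is a path that alternates between heavy and light models. The heavy masses form an exponentially deep valley. The light masses are chosen so that all conductances along the path are nevertheless comparable.

*Proof.* Let $P=4m$, $r=2m$, $|z|=2m$ and $I=\emptyset$. The ladder is the path $y_t=(0,t)$, $0\le t\le2m$. Its models have size $2m$ for even $t$ and size $2m-1$ for odd $t$. Put $\delta=2^{-10}$, and give $y_{2l}$ the mass
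$$w_l=\delta^{\min(l,\,m-l)}.$$
For small $\zeta>0$, give $y_{2l+1}$ a mass $d_l$ that solves
$$C\big(\min(w_l,w_{l+1}),\,d_l\big)=\zeta .$$
For $w>0$, the function $C(w,\cdot)$ is continuous and nondecreasing, and it vanishes exactly at $0$. So a solution exists for small $\zeta$, and $d_l\to0$ as $\zeta\to0$.

*Upper bound on $v$.* Monotonicity and homogeneity give $C(w,d)\le C(w/\delta,d)\le C(w,d)/\delta$. Before normalisation, each of the $2m$ edges of the path thus has conductance in $[\zeta,\zeta/\delta]$. All other edges have conductance zero at $\pi_\infty$, because $\eta(0)=\eta(1)=0$. The normalisation cancels in the product $Z_\infty\mathcal R_\Omega$, and Lemma 5 gives
$$\limsup_{\beta\to\infty}v\le2\cdot\frac{4m\zeta}\delta\cdot\frac{2m}\zeta=2^{10}P^2 .$$

*Lower bound on $W_q$.* Apply Lemma 4 with $R=P$ and $A=\{y_{2l}:l<m/2\}$. Let $\beta\to\infty$ and then $\zeta\to0$. Only the even-indexed models keep their mass. Among them, $p_1$ tends to $1$ at $z$ and to $0$ elsewhere. In the limit $\pi(z)\ge(1-\delta)/2$ and $\pi(A)\le1/2$, so
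$$\lim\mathrm{Cov}_\pi(p_1,\mathbf 1_A)=\lim\pi(z)(1-\pi(A))\ge\frac{1-\delta}4 .$$
In the same limit,
$$\Xi(A)\to\sum_{l<m/2\le l'}\delta^{\max(l,\,m-l')}\binom{2m}{l'-l}^{-2}.$$

The sequence $\log\binom{2m}{m-d}$ is concave in $d$. It is at most $m\log4$ at $d=0$, and it equals $0$ at $d=m$. Hence $\binom{2m}{m-d}\ge4^{-d}\binom{2m}m$ for $0\le d\le m$. With $d=l+(m-l')$, each term of the sum is at most
$$\delta^{d/2}\,16^d\binom{2m}m^{-2}=2^{-d}\binom{2m}m^{-2}.$$
Summing over $l$ and $l'$, and using $\binom{2m}m\ge4^m/(2\sqrt m)$, gives $\lim\Xi(A)\le4P\,2^{-P}$. The limit of the bound in Lemma 4 is thus at least $(1-\delta)^22^P/(32P)$, which exceeds $2^P/(40P)$.

Finally, $\bar k\to P/2$. So Algorithm 1 with uniform $\mu$ and the standard tuning for $p\mapsto p$ is uninformed. The last assertion now follows from (9). ∎

**Remark 4.** The lower bound on $W_q$ is within a factor $O(P)$ of the best possible. Uniform independent proposals at rate one have $\mathcal E(f)\ge2^{-P}\mathrm{Var}_\pi(f)$. They therefore achieve $W_q(p_1)\le2^{P-1}$ on every dataset.

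**Remark 5.** Our comparisons count evaluations, so they ignore savings from vectorised computation. They do not address burn-in. The datasets are worst cases, and Lemma 3 realises them with very large $N$ or with extreme values of $\tau$ and $\nu_0$. When $\eta(1)=0<\eta(0)$, or when $k$ is outside the range of Theorem 2, we prove only the upper bound on the gain.

## Appendix A: Proof of Lemma 1

We may assume that $\mathbb E_{\pi\otimes u}G=0$. Let $(X_0,X_1)$ be one stationary step of the sampler, and let $K$ be its kernel. The function $\varphi=G/\Phi$ has stationary mean zero, and $1/\Phi$ has stationary mean $1/Z$. Let $\chi$ solve $(I-K)\chi=\varphi$, and put $U=\chi(X_1)-K\chi(X_0)$. By (2) and Slutsky's lemma,
$$v=Z^2\,\mathbb E U^2.\tag{12}$$

Let $\Psi$ be the value of $\psi$ on the edge crossed in this step. Then
$$\mathbb E[\Psi\mid X_0]=\bar\psi(X_0),\qquad \mathbb E\big(\Psi-\bar\psi(X_0)\big)^2=Q(\psi)/Z.$$
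Since $\Psi$ is symmetric in $(X_0,X_1)$, reversibility gives $\mathbb E[\chi(X_1)\Psi]=\mathbb E[\chi(X_0)\Psi]$. Also $\mathbb E[U\mid X_0]=0$. Therefore
$$\mathbb E\big[U(\Psi-\bar\psi(X_0))\big]=\mathbb E\big[(\chi-K\chi)(X_0)\,\bar\psi(X_0)\big]=\frac{\mathrm{Cov}_{\pi\otimes u}(G,\bar\psi)}Z .$$
The Cauchy–Schwarz inequality and (12) complete the proof. ∎

## Appendix B: Proof of Lemma 2

The view of TGS as a chain on edges goes back to [12, Section 3.4]. Step 3 below combines the classical star–mesh transformation with the mechanism behind [8, Theorem 1].

Put
$$\kappa_j(\gamma)=\pi(\gamma)\ell(\gamma_j),\qquad b_j(\gamma)=\kappa_j(\gamma)+\alpha\mu_j\pi(\gamma).$$
Since $\eta\le\ell$ and $\ell$ is affine, $c_j(\gamma)\le\kappa_j(\gamma)+\kappa_j(\gamma^j)$.

For an edge $e$ in direction $j$, let $e^*$ be an endpoint with the larger value of $b_j$, and let $e_*$ be the other endpoint. Define
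$$\psi(e)=f(e^*),\qquad\Delta_e=(f(e^*)-f(e_*))^2,$$
$$B_1=\sum_e\kappa_j(e_*)\Delta_e,\qquad B_2=\sum_e\alpha\mu_j\pi(e_*)\Delta_e .$$
The coefficient of $\Delta_e$ in $B_1+B_2$ is $b_j(e_*)$. It is at most the value of $b_j$ at either endpoint.

**Step 1: the approximation error.** The number $\bar\psi(\gamma,\mathcal S)$ is a convex combination of the values $\psi_j(\gamma)$, $j\in\mathcal S$. So
$$(\bar\psi(\gamma,\mathcal S)-f(\gamma))^2\le\sum_{j\in\mathcal S}(\psi_j(\gamma)-f(\gamma))^2.$$
A term on the right vanishes unless $\gamma=e_*$ for the corresponding edge. By (6),
$$\alpha\,\mathbb E_{\pi\otimes u}(\bar\psi-f)^2\le\alpha\sum_es_j\pi(e_*)\Delta_e\le SB_2.\tag{13}$$

**Step 2: reduction to stars.** For each $(\gamma,\mathcal S)$, let $F=F(\gamma,\mathcal S)$ minimise
$$D(\gamma,\mathcal S)=\sum_{j}u_j(\mathcal S)\Big[\kappa_j(\gamma)(f(\gamma)-F)^2+\kappa_j(\gamma^j)(f(\gamma^j)-F)^2\Big].$$
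Let $D$ be the sum of these minima over all $(\gamma,\mathcal S)$. A weighted mean minimises the weighted sum of squares, so replacing $\bar\psi$ by $F$ can only increase $Q(\psi)$. We then use $c_j\le\kappa_j(e^*)+\kappa_j(e_*)$. In the term with weight $\kappa_j(e_*)$, we apply
$$(f(e^*)-F)^2\le(1+\tfrac2S)(f(e_*)-F)^2+(1+\tfrac S2)\Delta_e .$$
Each edge is counted from both endpoints, and $\sum_{\mathcal S}u_j(\mathcal S)=1$. Hence $Q(\psi)\le(1+\frac2S)D+(S+2)B_1$. Together with (13), this gives
$$Q(\psi)+\alpha\,\mathbb E(\bar\psi-f)^2\le(1+\tfrac2S)D+(S+2)(B_1+B_2).\tag{14}$$

**Step 3: eliminating the centres.** For nonnegative weights $a_i$ with positive sum,
$$\min_F\sum_ia_i(f_i-F)^2=\sum_{i<j}\frac{a_ia_j}{\sum_la_l}(f_i-f_j)^2\le\sum_{i<j}\min(a_i,a_j)(f_i-f_j)^2 .$$
Apply this to $D(\gamma,\mathcal S)$. The weight on $f(\gamma)$ is $a_0=\sum_iu_i(\mathcal S)\kappa_i(\gamma)$, and the weight on $f(\gamma^j)$ is $a_j=u_j(\mathcal S)\kappa_j(\gamma^j)$. This bounds $D$ by a combination of squared differences over pairs of models at distance one or two. We bound the coefficient of each pair from one endpoint $y$. By symmetry, the corresponding bound holds from the other endpoint.

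*Distance two.* The pair $\{y,(y^i)^j\}$ arises from $\gamma=y^i$ and from $\gamma=y^j$. For $\gamma=y^i$, the minimum is zero unless $j\in\mathcal S$, and it is at most $u_i(\mathcal S)\kappa_i(y)$. By (6), its sum over $\mathcal S$ is at most $S\mu_j\kappa_i(y)$. Adding the contribution of $\gamma=y^j$, the coefficient in $D$ is at most
$$S\,\pi(y)\,[\ell(y_i)\mu_j+\ell(y_j)\mu_i]=S\,\pi(y)\,q_*(y,(y^i)^j).$$
The coefficient on the right of (14) is thus at most $(S+2)\pi(y)q_*(y,(y^i)^j)$.

*Distance one.* The pair $\{y,y^j\}$ arises from $\gamma=y$ and from $\gamma=y^j$. The first contributes at most
$$\sum_{\mathcal S\ni j}a_0\le\kappa_j(y)+S\mu_j\pi(y)L(y).$$
The second contributes at most $\sum_{\mathcal S}a_j=\kappa_j(y)$. The coefficient on the right of (14) is thus at most
$$\pi(y)\Big[\big(2+\tfrac4S\big)\ell(y_j)+(S+2)\mu_jL(y)+(S+2)\big(\ell(y_j)+\alpha\mu_j\big)\Big].$$
Since $S\ge2$, this is at most $(S+6)\pi(y)q_*(y,y^j)$.

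Every pair $\{y,y'\}$ therefore has coefficient at most $(S+6)\min\{\pi(y)q_*(y,y'),\pi(y')q_*(y',y)\}$. This proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Write $\log\pi^*(\gamma)=\mathrm{const}+\theta^T\gamma+\frac12\gamma^TB\gamma$, where $B$ is symmetric with zero diagonal. Put $n=N+\nu_0$ and $\Lambda=\log(N/\tau)$. In either regime of the lemma, we can let $\Lambda\to\infty$ with $\Lambda^2/n\to0$. Define
$$\varrho=2\lambda_0+1,\qquad t_j=\Big(\Lambda+2\theta_j-2\log\frac h{1-h}\Big)^{1/2}.$$
Choose $X$ and $Y$ such that
$$X^TX+\tau I=N(I-B/\Lambda),\qquad X^TY=\sqrt{N\varrho}\;t,\qquad\|Y\|^2+\nu_0\lambda_0=n\varrho .$$

Such data exist far enough along the limit. The prescribed matrix $X^TX/N$ tends to $I$, so it is positive definite. The second condition fixes the projection of $Y$ on the column space of $X$, and this projection has squared norm $O(\Lambda)$. The prescribed value of $\|Y\|^2$ is at least $n\varrho/2$. Since $N>P$, the difference can be supplied by a vector orthogonal to the columns.

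Let $B_\gamma$ be the principal submatrix of $B$ indexed by $\gamma$. Since $t_it_j/\Lambda\to1$, expanding the inverse gives
$$\rho_\gamma:=t_\gamma^T(I-B_\gamma/\Lambda)^{-1}t_\gamma=\sum_{j\in\gamma}t_j^2+\gamma^TB\gamma+o(1).$$
Substituting into (3),
$$\log\pi(\gamma)=\mathrm{const}+|\gamma|\Big(\log\frac h{1-h}-\frac\Lambda2\Big)-\frac12\log\det\Big(I-\frac{B_\gamma}\Lambda\Big)-\frac n2\log\Big(1-\frac{\rho_\gamma}n\Big).$$
The determinant term is $o(1)$, and the last term is $\rho_\gamma/2+O(\Lambda^2/n)$. Thus $\log\pi(\gamma)=\mathrm{const}+\theta^T\gamma+\frac12\gamma^TB\gamma+o(1)$ for each of the finitely many $\gamma$. ∎

## Appendix D: Proof of Lemma 5

Fix a finite $\beta$. Let $\mathcal E$ and $\mathcal R$ refer to the conductances $c_j$ on the whole hypercube. Put $\bar g=p_1-\mathrm{PIP}(1)$, and let $\chi$ be as in Appendix A. The Poisson equation gives $\mathcal E(\chi)=\mathbb E_\pi[\bar g\chi]$. By (2) and (12), $v\le2Z\,\mathcal E(\chi)$. Since $\bar g$ has mean zero and $|\bar g|\le1$,
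$$\mathcal E(\chi)=\sum_y\pi(y)\bar g(y)(\chi(y)-\chi(z))\le\sqrt{\mathcal E(\chi)}\,\sum_y\pi(y)\sqrt{\mathcal R(y,z)} .$$
Therefore
$$v\le2Z\Big(\sum_y\pi_\beta(y)\sqrt{\mathcal R(y,z)}\Big)^2 .$$

Now let $\beta\to\infty$. Continuity of $C$ gives $Z\to Z_\infty$. For $y\in\Omega$, removing all edges outside the ladder gives $\limsup\mathcal R(y,z)\le\mathcal R_\Omega(y,z)$.

For $y\notin\Omega$, follow a path along which $H$ strictly decreases until it reaches $\Omega$, and continue inside $\Omega$ to $z$. For large $\beta$, every model on this path has probability at least $\pi_\beta(y)$. By (4),
$$\mathcal R(y,z)\le\frac{2^P}{2\eta(\frac12)\,\pi_\beta(y)}.$$
The term for $y$ is thus $O(\sqrt{\pi_\beta(y)})$, which tends to zero. ∎

## References

1. A. B. Bortz, M. H. Kalos and J. L. Lebowitz. A new algorithm for Monte Carlo simulation of Ising spin systems. *Journal of Computational Physics*, 17, 1975.
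2. H. Chang and Q. Zhou. Dimension-free relaxation times of informed MCMC samplers on discrete spaces. arXiv:2404.03867, 2024.
3. M. Jankowiak. Bayesian variable selection in a million dimensions. arXiv:2208.01180, 2022.
4. C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 104, 1986.
5. D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. American Mathematical Society, 2017.
6. G. Li, A. Smith and Q. Zhou. Importance is important: generalized Markov chain importance sampling methods. arXiv:2304.06251, 2023.
7. S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.
8. F. Pozza and G. Zanella. On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174, 2024.
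9. J. S. Rosenthal, A. Dote, K. Dabiri, H. Tamura, S. Chen and A. Sheikholeslami. Jump Markov chains and rejection-free Metropolis algorithms. *Computational Statistics*, 36, 2021.
10. L. V. Truong. Variable-complexity weighted-tempered Gibbs samplers for Bayesian variable selection. arXiv:2304.02899, 2023.
11. Y. Yang, M. J. Wainwright and M. I. Jordan. On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics*, 44, 2016.
12. G. Zanella and G. O. Roberts. Scalable importance tempering and Bayesian variable selection. *Journal of the Royal Statistical Society, Series B*, 81, 2019.
13. Q. Zhou and A. Smith. Rapid convergence of informed importance tempering. arXiv:2107.10827, 2021.
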